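# The Worst Case of Greedy Dictionary Selection with Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm SDS$_{OMP}$ of Cevher and Krause greedily builds a dictionary of $n$ columns, scoring each candidate by running $k$ steps of orthogonal matching pursuit (OMP) on the training signals. We characterize its worst case for $2\le k\le n$ and coherence at most $\mu\le 1/(8k)$. Its approximation ratio is $\Theta\big((1+k^2\mu)/(1+nk\mu)\big)$. When $k^2\mu$ and $k/n$ tend to zero, the ratio is asymptotic to $\min\{1-1/e,\ 1/(1+2n(k-1)\mu)\}$. The known additive loss $O(nk\mu)$ can be replaced by $O(k^2\mu(1+n\mu))$. Capped at one, this order is attained once $n/k$ and $nk\mu$ exceed absolute constants. For spikes and Walsh functions in $\mathbb R^d$, the algorithm breaks down at sparsity $d^{1/4}$. Its additive loss vanishes for $k\ll d^{1/4}$, but for $d^{1/4}\ll k\ll d^{1/2}$ and $n=d$ it can capture $o(1)$ of the variance when $1-o(1)$ is achievable. Finally, unless P = NP, no deterministic polynomial-time replacement for OMP that meets two mild consistency conditions removes the decay in $n$: for infinitely many $k$, the ratio remains $O_k(1/n)$ at inverse-polynomial coherence.**

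## I. Introduction

A sparse representation is only as good as the dictionary behind it. In *dictionary selection* [1], [2], we are given training signals and a finite set of candidate vectors. We keep $n$ candidates so that, on average, as much variance as possible is explained when each signal uses $k$ of them. Write OPT for the best achievable value and $\mu$ for the coherence of the candidates. Cevher and Krause proposed two greedy algorithms for this problem, which differ in how they score a tentative dictionary.

The *modular approximation* algorithm SDS$_{MA}$ scores a dictionary as if its columns were orthogonal. The guarantee in [1] is $(1-1/e)\mathrm{OPT}-O(k\mu)$. Das and Kempe [3] made it multiplicative. Neither bound deteriorates with $n$.

The *pursuit* algorithm SDS$_{OMP}$ scores a dictionary by running OMP on every signal. It is often the better of the two in the experiments of [1]. Yet its guarantee there is $(1-1/e)\mathrm{OPT}-O(nk\mu)$, which is vacuous when a basis of $\mathbb R^d$ is selected at coherence $d^{-1/2}$. The multiplicative guarantee in [3] is of order $1/n$; see the comparison in [4, Table 1].

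We ask how much of this dependence on $n$ is real. The answer turns on the fact that OMP can do worse when it is offered an extra column. We bound this effect sharply and then determine how far it can mislead the greedy selection. For $2\le k\le n$ and $k\mu\le 1/8$, we obtain the following.

1) The worst-case ratio of SDS$_{OMP}$ is $\Theta\big((1+k^2\mu)/(1+nk\mu)\big)$. Up to relative error $O(k^2\mu+k/n)$, it equals
$$\min\Big\{1-\frac1e,\ \frac1{1+\beta}\Big\},\qquad \beta=2n(k-1)\mu .$$
In the limit, the factor $1-1/e$ therefore survives intact up to $\beta=1/(e-1)$ and no further.

2) Against any dictionary $\mathcal C$ of at most $n$ columns, the additive loss is at most $6k^2\mu\|\Phi_{\mathcal C}\|^2$, where $\Phi_{\mathcal C}$ is its matrix. For a union of a fixed number of orthonormal bases, this does not depend on $n$.

3) For spikes and Walsh functions, SDS$_{OMP}$ can fail completely when $d^{1/4}\ll k\ll d^{1/2}$, and it has vanishing additive loss when $k\ll d^{1/4}$. By contrast, SDS$_{MA}$ works for all $k\ll d^{1/2}$.

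4) Unless P = NP, the decay in $n$ persists, for infinitely many $k$, when OMP is replaced by any polynomial-time coder in the sense of Section II.

We also show that the approximate submodularity constant of the objective, bounded by $4k\mu$ in [1], is $\Theta(\sqrt k\,\mu)$ in the worst case.

The closest earlier analysis is that of Horel and Singer [5]. They study the greedy algorithm on an arbitrary function within relative error $\epsilon$ of a submodular one. They prove a ratio of order $1/(1+n\epsilon)$ and construct perturbations that defeat the algorithm. Together with our Lemma 1, their bound gives the order $1/(1+\beta)$. It gives neither the plateau at $1-1/e$, nor the sharp constant, nor an additive bound free of $n$. Their perturbations are chosen freely, whereas ours must be produced by a sparse solver acting on incoherent vectors. Fujii and Soma [4] obtain ratios independent of $n$ with different algorithms, which update the supports instead of recomputing them. Our lower bounds concern algorithms that recompute, and they separate the two approaches.

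Section II fixes notation. Section III studies the effect of one additional column. Section IV proves the guarantees, and Section V gives matching examples. Sections VI and VII treat spikes and Walsh functions, and general coders. Section VIII concludes.

## II. The dictionary selection problem

The candidates are unit vectors $\phi_v\in\mathbb R^d$, indexed by an ordered set $\mathcal V$, with $|\langle\phi_v,\phi_{v'}\rangle|\le\mu$ for $v\ne v'$. The signals $y_1,\dots,y_m$ have norm at most one. **Throughout, we assume $2\le k\le n\le|\mathcal V|$ and $0<\mu\le 1/(8k)$.** We put
$$\kappa=(k-1)\mu,\qquad \theta=\frac{\kappa}{1-\kappa}\le\frac17,\qquad \beta=2n\kappa .$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We abbreviate $\mathcal D\cup\{v\}$ to $\mathcal D+v$.

**Objectives:** For $\mathcal A\subseteq\mathcal V$, let $\Phi_{\mathcal A}$ be the matrix of its columns, $G_{\mathcal A}$ their Gram matrix, and $P_{\mathcal A}$ the orthogonal projection onto their span. Let $R_y(\mathcal A)=\|P_{\mathcal A}y\|^2$. The variance reduction of a signal $y$ and its modular approximation are
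$$F_y(\mathcal D)=\max_{\mathcal A\subseteq\mathcal D,\,|\mathcal A|\le k}R_y(\mathcal A),\qquad 
\widehat F_y(\mathcal D)=\max_{\mathcal A\subseteq\mathcal D,\,|\mathcal A|\le k}\ \sum_{v\in\mathcal A}\langle\phi_v,y\rangle^2 .$$
Both are monotone, and $\widehat F_y$ is submodular [1], [6]. Dropping the subscript denotes the average over the signals. We set $\mathrm{OPT}=\max_{|\mathcal D|\le n}F(\mathcal D)$. Signals may be repeated, so we may give them positive rational weights.

**Coders:** A *coder* is a deterministic rule that reads $k$ and the Gram matrix of $(y,\Phi_{\mathcal D})$, with the columns in index order. It returns a support $\mathcal A\subseteq\mathcal D$ of size $\min\{k,|\mathcal D|\}$. Its *score* is $E_y(\mathcal D)=R_y(\mathcal A)$. We require two consistency conditions.

- **(P1)** If $y$ is one of the columns of $\mathcal D$, the score is 1.
- **(P2)** Deleting a column that is orthogonal to $y$ and to all other columns of $\mathcal D$ does not change the score.

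OMP performs $\min\{k,|\mathcal D|\}$ steps. With current support $\mathcal A$, it adds the unselected column that has the largest absolute inner product, or *correlation*, with the residual $y-P_{\mathcal A}y$. Ties go to the smallest index. OMP satisfies (P1) and (P2).

**Greedy selection:** Starting from $\mathcal D_0=\emptyset$, the greedy algorithm sets $\mathcal D_{t+1}=\mathcal D_t+v$, where $v\notin\mathcal D_t$ maximizes $E(\mathcal D_t+v)$. Ties are broken arbitrarily, and the output is $\mathcal D_n$. With OMP as the coder, this is SDS$_{OMP}$. We write $\rho(n,k,\mu)$ for the infimum of $F(\mathcal D_n)/\mathrm{OPT}$ over all its runs on instances with $\mathrm{OPT}>0$. The output is always judged by the true objective $F$.

**Coherence estimates:** We use three standard bounds (cf. [7]). For $|\mathcal A|\le k$, the matrix $G_{\mathcal A}-I$ has norm at most $\kappa$ on both $\ell_2$ and $\ell_1$. Since $P_{\mathcal A}=\Phi_{\mathcal A}G_{\mathcal A}^{-1}\Phi_{\mathcal A}^T$, every vector $x$ and every $v\notin\mathcal A$ satisfy
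$$\frac1{1+\kappa}\sum_{i\in\mathcal A}\langle\phi_i,x\rangle^2\le R_x(\mathcal A)\le(1+\theta)\sum_{i\in\mathcal A}\langle\phi_i,x\rangle^2,\tag{1}$$
$$|\langle\phi_v,P_{\mathcal A}x\rangle|\le\mu(1+\theta)\sum_{i\in\mathcal A}|\langle\phi_i,x\rangle| .\tag{2}$$
Similarly, for $|\mathcal A|\le j\le2k$ and $v\notin\mathcal A$,
$$\|P_{\mathcal A}\phi_v\|^2\le\tau_j:=\frac{j\mu^2}{1-(j-1)\mu}.\tag{3}$$

## III. The effect of one column

We first consider the true objective and then the OMP score. In this section and the next, the coder is OMP.

**Approximate submodularity:** Following [1], $F$ is $\varepsilon$-approximately submodular if
$$F(\mathcal D'+v)-F(\mathcal D')\le F(\mathcal D+v)-F(\mathcal D)+\varepsilon$$
whenever $\mathcal D\subseteq\mathcal D'$ and $v\notin\mathcal D'$.

*Theorem 1:* The smallest $\varepsilon$ valid for all instances lies between $\sqrt{\tau_{k-1}}$ and $4\sqrt{\tau_{k-1}}$. Hence it is $\Theta(\sqrt k\,\mu)$.

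*Proof:* It suffices to treat one signal $y$. Put $w_v=\langle\phi_v,y\rangle^2$. Let $|\mathcal B|<k$ and $v\notin\mathcal B$, and let $\psi$ be the unit vector along $\phi_v-P_{\mathcal B}\phi_v$. Then $R_y(\mathcal B+v)-R_y(\mathcal B)=\langle\psi,y\rangle^2$. The extreme eigenvalues of $\psi\psi^T-\phi_v\phi_v^T$ are $\pm\|P_{\mathcal B}\phi_v\|$, so
$$|R_y(\mathcal B+v)-R_y(\mathcal B)-w_v|\le\sqrt{\tau_{k-1}} .\tag{4}$$

We may assume $F_y(\mathcal D'+v)>F_y(\mathcal D')$. An optimal support in $\mathcal D'+v$ then has the form $\mathcal B'+v$. Let $\mathcal A$ be an optimal support in $\mathcal D$.

If $|\mathcal A|<k$, the gain of $v$ is at least $R_y(\mathcal A+v)-R_y(\mathcal A)$ at $\mathcal D$ and at most $R_y(\mathcal B'+v)-R_y(\mathcal B')$ at $\mathcal D'$. By (4), both quantities are within $\sqrt{\tau_{k-1}}$ of $w_v$.

If $|\mathcal A|=k$, choose $u\in\mathcal A\setminus\mathcal B'$ and let $\mathcal B=\mathcal A\setminus\{u\}$. The gain of $v$ is at least $R_y(\mathcal B+v)-R_y(\mathcal B+u)$ at $\mathcal D$ and at most $R_y(\mathcal B'+v)-R_y(\mathcal B'+u)$ at $\mathcal D'$. Both are within $2\sqrt{\tau_{k-1}}$ of $w_v-w_u$. This proves the upper bound.

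For the lower bound, take $k$ columns with all mutual inner products equal to $-\mu$. Let $v$ be one of them, let $\mathcal D'=\mathcal B$ consist of the others, and let $\mathcal D=\emptyset$. Equality holds in (3) with $j=k-1$. Take $y$ to be a unit top eigenvector of $\psi\psi^T-\phi_v\phi_v^T$. ∎

The argument in [1] uses (4) with $\mu$ on the right. The example shows that this intermediate estimate fails for $k\ge3$, although the conclusion $\varepsilon\le4k\mu$ holds. We do not rely on that estimate.

**Sensitivity of OMP:** The next lemma controls any final segment of an OMP run.

*Lemma 1:* Suppose OMP on $\mathcal D$ has selected a set $\mathcal S$ of $t$ columns and has residual $r$. Let $T$ be the sum of the $\min\{k,|\mathcal D|\}-t$ largest values of $\langle\phi_v,r\rangle^2$ over $v\in\mathcal D\setminus\mathcal S$. Then the remaining steps increase the score by an amount in $[(1-\theta)T,(1+\theta)T]$.

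*Proof:* If $\mathcal A$ is the final support, the increase is $R_r(\mathcal A)$. As $r$ is orthogonal to the columns of $\mathcal S$, the upper bound follows from (1).

Write $T=c_1^2+\dots+c_q^2$ with $c_1\ge\dots\ge c_q\ge0$. Before the $i$th remaining step, let the support be $\mathcal A$, so that the residual is $r-P_{\mathcal A}r$. One of the columns that give $c_1,\dots,c_i$ is still unselected. By (2), its correlation is at least $c_i-\mu(1+\theta)\sum_{j<i}c_j$.

A step gains at least the square of the largest correlation. Since $\max\{a-b,0\}^2\ge a^2-2ab$ for $a,b\ge0$, the total gain is at least
$$T-2\mu(1+\theta)\sum_{j<i}c_ic_j\ \ge\ T-\kappa(1+\theta)T=(1-\theta)T .\qquad∎$$

Taking $t=0$ and using (1) gives
$$(1-\theta)\widehat F_y\le E_y\le F_y\le(1+\theta)\widehat F_y .\tag{5}$$
These inequalities would allow every new column to destroy about a $2\theta$ fraction of the score. In fact, a column can do harm only in proportion to its squared correlation with one fixed residual.

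*Lemma 2:* Let $r$ be the residual after $\min\{k-1,|\mathcal D|\}$ steps of OMP on $\mathcal D$. For every $v\notin\mathcal D$,
$$E_y(\mathcal D)-E_y(\mathcal D+v)\le\frac{2k\theta}{(1-\theta)^2}\,\langle\phi_v,r\rangle^2 .$$

*Proof:* If $|\mathcal D|<k$, both runs use all their columns, and the left side is at most zero. Otherwise the two runs agree until $v$ is selected. If this never happens, the scores are equal.

Suppose $v$ is selected after $t\le k-1$ common steps, at residual $r'$, and put $c=|\langle\phi_v,r'\rangle|$. No column of $\mathcal D$ has a larger correlation with $r'$. The quantities $T$ and $T'$ of Lemma 1 for $\mathcal D$ and $\mathcal D+v$ therefore satisfy $T\le T'\le kc^2$. Thus
$$E_y(\mathcal D)-E_y(\mathcal D+v)\le(1+\theta)T-(1-\theta)T'\le2k\theta c^2 .$$
Finally, $r=r'-P_{\mathcal A}r'$ for a set $\mathcal A\subseteq\mathcal D$ of size $k-1$. Hence (2) gives $|\langle\phi_v,r\rangle|\ge(1-\theta)c$. ∎

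## IV. Guarantees for SDS$_{OMP}$

We prove one additive and one multiplicative guarantee.

*Theorem 2:* For every nonempty $\mathcal C\subseteq\mathcal V$ with $|\mathcal C|\le n$,
$$F(\mathcal D_n)\ge(1-1/e)F(\mathcal C)-6k^2\mu\,\|\Phi_{\mathcal C}\|^2 ,$$
where $\|\cdot\|$ is the spectral norm.

We always have $\|\Phi_{\mathcal C}\|^2\le1+n\mu$. For a union of $L$ orthonormal bases, $\|\Phi_{\mathcal C}\|^2\le L$.

*Theorem 3:* We have $\rho(n,k,\mu)\ge k/(2n)$ and
$$\rho(n,k,\mu)\ge\big(1-O(k^2\mu+k/n)\big)\min\Big\{1-\frac1e,\ \frac1{1+\beta}\Big\}.$$

Both theorems rest on a substitute for the usual submodular inequality. Fix $\mathcal C$ with $|\mathcal C|\le n$. Let $r_s$ be the residual of Lemma 2 for $y_s$ and $\mathcal D$, and define
$$Q(\mathcal D)=\frac1m\sum_s\sum_{v\in\mathcal C\setminus\mathcal D}\langle\phi_v,r_s\rangle^2 .$$

*Proposition 1:* For every $\mathcal D$,
$$\sum_{v\in\mathcal C\setminus\mathcal D}\big[E(\mathcal D+v)-E(\mathcal D)\big]\ge(1-2\theta)F(\mathcal C)-(1+3k\theta)E(\mathcal D)-\frac{2k\theta}{(1-\theta)^2}Q(\mathcal D).$$

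*Proof:* Fix a signal $y$, and let $\mathcal A\subseteq\mathcal C$ attain $\widehat F_y(\mathcal C)$. For the at most $k$ columns $v\in\mathcal A\setminus\mathcal D$, (5) gives
$$E_y(\mathcal D+v)-E_y(\mathcal D)\ge(1-\theta)\big[\widehat F_y(\mathcal D+v)-\widehat F_y(\mathcal D)\big]-2\theta\widehat F_y(\mathcal D).$$
By submodularity and then (5), these terms sum to at least
$$(1-\theta)\widehat F_y(\mathcal C)-(1-\theta+2k\theta)\widehat F_y(\mathcal D)\ge(1-2\theta)F_y(\mathcal C)-(1+3k\theta)E_y(\mathcal D).$$
Apply Lemma 2 to the other columns of $\mathcal C\setminus\mathcal D$, and average over the signals. ∎

We combine this with the recursion of [6]. Suppose a number $U$ satisfies
$$\sum_{v\in\mathcal C\setminus\mathcal D_t}\big[E(\mathcal D_t+v)-E(\mathcal D_t)\big]\ge U-E(\mathcal D_t)\qquad(0\le t<n).\tag{6}$$
Then, for each $t\le n$,
$$U-F(\mathcal D_n)\le(1-1/n)^{n-t}\max\{U-E(\mathcal D_t),0\}.\tag{7}$$
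Indeed, if some $E(\mathcal D_i)$ is at least $U$, then $F(\mathcal D_n)\ge U$ by monotonicity of $F$. Otherwise each sum in (6) is positive and has at most $n$ terms. Each greedy step then closes at least a $1/n$ fraction of the gap to $U$.

*Proof of Theorem 2:* Let $\Lambda=\|\Phi_{\mathcal C}\|^2\ge1$. We have $Q\le\Lambda$, $E\le F\le1$ and $2/(1-\theta)^2\le3$. Proposition 1 therefore gives (6) with $U=F(\mathcal C)-7k\theta\Lambda$. Apply (7) with $t=0$, and use $7k\theta\le8k^2\mu$ and $8(1-1/e)<6$. ∎

*Proof of Theorem 3:* Let $\mathcal C$ be optimal. Put $X=F(\mathcal D_n)$ and $H=E(\mathcal D_k)$, so that $0\le H\le X$. The main point is that $Q$ can be large only if the first $k$ steps have already gained a lot.

Let $f_1\ge f_2\ge\cdots$ be the singleton values $F(\{v\})$. During the first $k$ steps, every signal uses all selected columns. Before step $t\le k$, some unselected $v$ has $F(\{v\})\ge f_t$. Its gain on a signal $y$ is at least $\langle\phi_v,y-P_{\mathcal D_{t-1}}y\rangle^2$. By (3),
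$$|\langle\phi_v,P_{\mathcal D_{t-1}}y\rangle|\le\sqrt{\tau_kR_y(\mathcal D_{t-1})}.$$
The triangle inequality in $\ell_2$ over the signals gives
$$\sqrt{f_t}\le\sqrt{E(\mathcal D_t)-E(\mathcal D_{t-1})}+\sqrt{\tau_kH}.$$
We apply the triangle inequality again over $t\le k$ and use $\sqrt{k\tau_k}\le2k\mu$. This yields
$$\frac kn\sum_{v\in\mathcal C}F(\{v\})\le\sum_{t\le k}f_t\le(1+2k\mu)^2H .\tag{8}$$
By (1), $\mathrm{OPT}\le(1+\theta)\sum_{v\in\mathcal C}F(\{v\})$. Since $(8/7)(5/4)^2<2$, the first claim follows.

For any $t\le n$, the residual $r_s$ at $\mathcal D_t$ is $y_s-P_{\mathcal A}y_s$ with $\mathcal A\subseteq\mathcal D_t$ and $|\mathcal A|<k$. In particular, $R_{y_s}(\mathcal A)\le F_{y_s}(\mathcal D_n)$. The triangle inequality, (3) and (8) give
$$\sqrt{kQ(\mathcal D_t)/n}\le(1+2k\mu)\sqrt H+\sqrt{k\tau_kX}\le\sqrt H+4k\mu\sqrt X .$$
Hence $kQ(\mathcal D_t)/n\le H+10k\mu X$. Also $2n\theta/(1-\theta)^2=\beta(1+O(k\mu))$. By Proposition 1, (6) holds with
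$$U=(1-2\theta)\mathrm{OPT}-\beta H-c\,k^2\mu(1+\beta)X$$
for an absolute constant $c>0$.

Now apply (7) with $t=k$. Since $(1-1/n)^{n-k}\le1/e+k/n$ and $U\le\mathrm{OPT}$, we obtain
$$X\ge(1-1/e)U+H/e-(k/n)\mathrm{OPT}$$
when $U\ge H$. When $U<H$, the same inequality follows from $X\ge H$. Substituting for $U$ gives
$$\Big[\Big(1-\frac1e\Big)(1-2\theta)-\frac kn\Big]\mathrm{OPT}\le X+\Big[\Big(1-\frac1e\Big)\beta-\frac1e\Big]H+c\,k^2\mu(1+\beta)X .$$
The right side is affine in $H\in[0,X]$. Checking the two endpoints bounds it by
$$(1+O(k^2\mu))\max\{1,\ (1-1/e)(1+\beta)\}\,X,$$
which proves the second claim. ∎

## V. Matching lower bounds

*Theorem 4:* For all $n,k,\mu$ as in Section II:

(a) $\rho(n,k,\mu)\le\dfrac{1+24k\kappa}{(1-3\kappa)(1+\beta)}$.

(b) If $n\ge100k$ and $n\kappa\ge4$, there is an instance on which SDS$_{OMP}$ has
$$F(\mathcal D_n)\le(1-1/e)\mathrm{OPT}-\Omega\big(\min\{1,\ k^2\mu(1+n\mu)\}\big).$$

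(c) $\rho(n,k,\mu)\le1-1/e+O(k/n)$.

**A trap for greedy selection:** We first isolate a mechanism that works for every coder. The algorithm is led to select a small set $\mathcal W$. After that, each column of a valuable set $\mathcal G$ would lower the score of one signal $y$ by slightly more than it gains elsewhere. Selecting all of $\mathcal G$ would collect many such gains and risk only that one signal. The greedy rule never takes the first step.

*Proposition 2:* Fix a coder and a partition $\mathcal V=\mathcal W\cup\mathcal G\cup\mathcal Z$ with $|\mathcal W|\le2k$. Let $y$ and $x_g$ $(g\in\mathcal G)$ be unit vectors. Let $\gamma>0$, $0<\delta\le4k\kappa\gamma^2$ and $\eta\ge0$. Assume:

- **(T1)** $\langle\phi_v,y\rangle^2\le(1+\kappa)\gamma^2$ for all $v$, and $\langle\phi_w,y\rangle^2\ge\gamma^2$ for $w\in\mathcal W$.
- **(T2)** If $\mathcal W\subseteq\mathcal D\subseteq\mathcal W\cup\mathcal Z$ and $g\in\mathcal G$, then $E_y(\mathcal D)=E_y(\mathcal W)$ and $E_y(\mathcal D+g)\le E_y(\mathcal W)-\delta$.
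- **(T3)** $\sum_{g\in\mathcal G\setminus\mathcal D}F_{x_g}(\mathcal D)\le\eta$ for every $\mathcal D$.

Take as signals $y$ with weight 1, each $\phi_w$ $(w\in\mathcal W)$ with a rational weight $\omega\in[9k\kappa\gamma^2,10k\kappa\gamma^2]$, and each $x_g$ with a rational weight $0<u<\delta/(1+\eta)$. Let $M=1+|\mathcal W|\omega+|\mathcal G|u$ be the total weight. Then, for every $n\le|\mathcal W|+|\mathcal Z|$, the greedy output avoids $\mathcal G$ and satisfies
$$M\,F(\mathcal D_n)\le k\gamma^2(1+24k\kappa).\tag{9}$$

*Proof:* Suppose the current set $\mathcal D$ is a proper subset of $\mathcal W$. We compare the weighted scores of $\mathcal D+w$ and $\mathcal D+v$, where $w\in\mathcal W\setminus\mathcal D$ and $v\notin\mathcal W$.

The coder returns supports of equal size in the two cases. By (1) and (T1), the signal $y$ favors $v$ by at most
$$k\gamma^2\Big(\frac{1+\kappa}{1-\kappa}-\frac1{1+\kappa}\Big)\le4k\kappa\gamma^2 .$$
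By (T3), the signals $x_g$ together favor $v$ by at most $u(1+\eta)<4k\kappa\gamma^2$.

By (P1), a signal $\phi_{w'}$ with $w'\in\mathcal D$ scores 1 in both cases. The signal $\phi_w$ scores 1 on $\mathcal D+w$. By (3), each $\phi_{w'}$ with $w'\in\mathcal W\setminus\mathcal D$ scores at most $\tau_k$ on $\mathcal D+v$. These signals thus favor $w$ by at least
$$\omega(1-2k\tau_k)\ge\tfrac{27}{28}\,\omega>8k\kappa\gamma^2 .$$
So the algorithm selects all of $\mathcal W$ before anything else.

Next suppose $\mathcal W\subseteq\mathcal D\subsetneq\mathcal W\cup\mathcal Z$. Compare an unused $z\in\mathcal Z$ with any $g\in\mathcal G$. The signals $\phi_w$ are indifferent. The signal $y$ favors $z$ by at least $\delta$, and the remaining signals favor $g$ by at most $u(1+\eta)<\delta$. Hence no column of $\mathcal G$ is selected.

Finally, (1), (T1) and (T3) give
$$M\,F(\mathcal D_n)\le k\gamma^2\frac{1+\kappa}{1-\kappa}+2k\omega+u\eta\le k\gamma^2(1+3\kappa+20k\kappa+4\kappa).$$
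This implies (9), since $k\ge2$. ∎

As $F$ is monotone, stopping early cannot improve on (9).

*Proof of Theorem 4(a) and (b):* Take disjoint sets $\mathcal A,\mathcal B,\mathcal G$ of sizes $k$, $k-1$ and $n$, and put $\mathcal W=\mathcal A\cup\mathcal B$. For $\nu$ slightly below $\mu$, prescribe these inner products between distinct unit columns:

- $-\mu$ within $\mathcal A$;
- $+\mu$ between $\mathcal A$ and $\mathcal B\cup\mathcal G$;
- $+\nu$ within $\mathcal B\cup\mathcal G$.

Let $\gamma^2=(\mu+1/n)/5$. Prescribe $\langle\phi_v,y\rangle$ to be $\gamma$ on $\mathcal B$, $\gamma+\zeta$ on $\mathcal A$ and $\gamma+2\zeta$ on $\mathcal G$. We first choose $\nu$ close enough to $\mu$, and then $\zeta>0$ small enough.

*Existence.* At $\nu=\mu$, the prescribed Gram matrix is
$$G_0=(1-\mu)I+\mu\mathbf 1\mathbf 1^T-2\mu K,$$
where $K$ is the adjacency matrix of the complete graph on $\mathcal A$. Thus $G_0\succeq\Delta+\mu\mathbf 1\mathbf 1^T$. Here $\Delta$ is diagonal, with entries $1-\mu-2\kappa\ge3/4$ on $\mathcal A$ and $1-\mu$ elsewhere. Since $G_0$ has order at most $3n$,
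$$\gamma^2\,\mathbf 1^TG_0^{-1}\mathbf 1\le\frac{\gamma^2}{\mu+1/(4n)}\le\frac45,\qquad (G_0^{-1})_{gg}\le\frac1{1-\mu}\quad(g\in\mathcal G).$$
By continuity, the perturbed matrix is positive definite, so the columns exist. Their span contains a vector of norm less than one with the prescribed inner products. An extra coordinate completes it to a unit vector $y$.

Let $x_g$ be the unit vector along the component of $\phi_g$ orthogonal to all other columns. Then $\langle x_g,\phi_g\rangle^2$ is the reciprocal of the corresponding diagonal entry of the inverse Gram matrix. It is therefore at least $1-2\mu$. Let $\mathcal Z$ consist of $n$ orthonormal columns in new coordinates. Conditions (T1) and (T3) hold, with $\eta=0$.

*OMP on $\mathcal W$.* The first choice lies in $\mathcal A$. Suppose the support consists of $1\le j<k$ columns of $\mathcal A$. The least-squares coefficients have sum $\sigma=j(\gamma+\zeta)/(1-(j-1)\mu)$, and $0<\mu\sigma<\gamma$. The residual correlations are $\gamma+\zeta+\mu\sigma$ on the rest of $\mathcal A$ and $\gamma-\mu\sigma$ on $\mathcal B$. So OMP returns $\mathcal A$, with score $k(\gamma+\zeta)^2/(1-\kappa)$.

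*OMP on $\mathcal W+g$.* The first choice is $g$. Suppose the support consists of $g$ and $j-1$ columns of $\mathcal B$, with $j<k$. As $\zeta\to0$, the coefficient sum $\sigma$ tends to $j\gamma/(1+(j-1)\nu)>0$. The residual inner products are $\gamma-\nu\sigma$ on the rest of $\mathcal B$ and $\gamma+\zeta-\mu\sigma$ on $\mathcal A$. Both are positive, and the first is larger for small $\zeta$. So OMP returns $\mathcal B+g$, whose score tends to $k\gamma^2/(1+(k-1)\nu)$.

The difference between the two scores can thus be made arbitrarily close to $2k\kappa\gamma^2/(1-\kappa^2)$. By (P2), condition (T2) holds with $\delta=2k\kappa\gamma^2$.

*The bounds.* Apply Proposition 2 with $(1-\mu)\delta<u<\delta$. The dictionary $\mathcal G$ shows that
$$M\cdot\mathrm{OPT}\ge\frac{k\gamma^2}{1+\kappa}+nu(1-2\mu)\ge k\gamma^2(1-3\kappa)(1+\beta).\tag{10}$$
Dividing (9) by (10) proves (a).

For (b), put $Y=nk\kappa\gamma^2\ge k^2\mu(1+n\mu)/10$. The assumptions give $M\le1+3Y$. By (9) and (10),
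$$M\big[(1-1/e)\mathrm{OPT}-F(\mathcal D_n)\big]\ge k\gamma^2(0.79\,n\kappa-1-24k\kappa)\ge0.3\,Y .$$
The loss is therefore at least $0.3Y/(1+3Y)$. ∎

*Proof of Theorem 4(c):* We use the classical tight example for greedy coverage (cf. [6]), with each set replaced by $k$ orthonormal columns. OMP is then exact. Let $p=\lfloor n/k\rfloor$ and $q=1-1/p$. We may assume $p\ge2$.

Take groups $\mathcal G_1,\dots,\mathcal G_p$ and $\mathcal B_1,\dots,\mathcal B_{p+1}$ of $k$ columns each. For each pair $(i,j)$, take a signal with squared coefficient $q^{j-1}/(kp^2)$ on every column of $\mathcal G_i\cup\mathcal B_j$. For each $i$, take one more signal with squared coefficient $q^{p+2}/(kp)$ on every column of $\mathcal G_i$. All other coefficients are zero. We measure values by $mF$.

Suppose $\mathcal B_1,\dots,\mathcal B_{j-1}$ and a proper subset of $\mathcal B_j$ have been selected. Another column of $\mathcal B_j$ gains $q^{j-1}/(kp)$. Columns of later groups $\mathcal B_l$ gain less. So does a column of $\mathcal G_i$, whose gain is $(q^{j-1}-q^{p+1}+q^{p+2})/(kp)$.

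Hence the output lies in $\bigcup_j\mathcal B_j$ and has value at most $1-q^{p+1}$. The dictionary $\bigcup_i\mathcal G_i$ has value $1-q^{p+1}+q^{p+2}\ge1-1/p$. The ratio is at most $1-1/e+O(1/p)$. ∎

*Corollary 1:* For $2\le k\le n$ and $0<\mu\le1/(8k)$,
$$\rho(n,k,\mu)=\Theta\Big(\frac{1+k^2\mu}{1+nk\mu}\Big)$$
and
$$\rho(n,k,\mu)=\big(1\pm O(k^2\mu+k/n)\big)\min\Big\{1-\frac1e,\ \frac1{1+2n(k-1)\mu}\Big\}.$$

*Proof:* The second formula combines Theorems 3 and 4. The upper bound in the first is Theorem 4(a). For its lower bound, use the second formula when both $k^2\mu$ and $k/n$ are below a small constant. Otherwise $(1+k^2\mu)/(1+nk\mu)=O(k/n)$, and $\rho\ge k/(2n)$ suffices. ∎

## VI. Dictionary selection from spikes and Walsh functions

The candidates of Section V were designed for the purpose. We now show that the failure also occurs for a standard pair of bases.

Let $d=4^p$, and index the coordinates by $\mathbb F_2^{2p}$. The candidates are the $d$ coordinate vectors, or spikes, and the $d$ Walsh functions $x\mapsto d^{-1/2}(-1)^{\xi\cdot x}$. Their coherence is $\mu=d^{-1/2}$.

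*Theorem 5:* For these candidates and $2\le k\le\sqrt d/16$, SDS$_{OMP}$ behaves as follows.

(a) For all signals and all $k\le n\le2d$,
$$F(\mathcal D_n)\ge(1-1/e)\mathrm{OPT}-12k^2/\sqrt d .$$

(b) There is a collection of unit signals such that, for every $n$ with $\sqrt d/4\le n\le2d-\sqrt d/4$,
$$\mathrm{OPT}\ge1-\epsilon\quad\text{and}\quad F(\mathcal D_n)\le\epsilon,\qquad\text{where }\epsilon=O\Big(\frac{\sqrt d}{k^2}+\frac k{\sqrt d}\Big).$$

*Proof:* Part (a) is Theorem 2 with $\|\Phi_{\mathcal C}\|^2\le2$.

For (b), we use the block underlying the familiar comb example for two bases (cf. [8]). For $a,b\in\mathbb F_2^p$, the spike at $(a,0)$ and the Walsh function with $\xi=(0,b)$ have inner product $+\mu$. From these columns choose disjoint sets:

- $\mathcal A_1$, of $\lceil k/2\rceil$ Walsh functions;
- $\mathcal A_2$, of $\lfloor k/2\rfloor$ spikes;
- $\mathcal B$, of $k-1$ spikes;
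- $\mathcal G$, of $\sqrt d/4-2k+1\ge\sqrt d/8$ spikes.

Negate the columns of $\mathcal A_2$, which changes neither $F$ nor the choices of OMP. Put $\mathcal A=\mathcal A_1\cup\mathcal A_2$, $\mathcal W=\mathcal A\cup\mathcal B$ and $\mathcal U=\mathcal W\cup\mathcal G$. Let $\mathcal Z$ contain all other candidates.

*The signal $y$.* Since $|\mathcal U|\mu=1/4$, the matrix $G_{\mathcal U}-I$ has norm at most $1/4$ on $\ell_2$ and on $\ell_\infty$. Fix a sufficiently small $\zeta\in(0,\mu)$. Let $y$ be the vector in the span of $\Phi_{\mathcal U}$ whose inner products are
$$\gamma\text{ on }\mathcal A_2,\quad\gamma(1+\zeta)\text{ on }\mathcal B,\quad\gamma(1+2\zeta)\text{ on }\mathcal A_1,\quad\gamma'=\gamma(1+3\zeta)\text{ on }\mathcal G .$$
Choose $\gamma>0$ so that $\|y\|=1$. The $\ell_2$ bound gives $2\mu\le\gamma^2\le5\mu$. By the $\ell_\infty$ bound, the coefficients of $y$ are at most $4\gamma'/3$ in absolute value. Hence $|\langle\phi_z,y\rangle|\le\gamma'/3$ for $z\in\mathcal Z$, and (T1) holds.

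*The runs of OMP.* Before any OMP step, (2) shows that the inner product of an unselected column has moved by at most $\theta\gamma'\le\gamma'/7$. It therefore exceeds $\gamma'/2$ on $\mathcal U$, and is below $\gamma'/2$ in absolute value on $\mathcal Z$. When $\mathcal W$ is available, OMP never selects from $\mathcal Z$.

Without a column of $\mathcal G$, OMP starts in $\mathcal A_1$. On a subset of $\mathcal A$, the Gram matrix is $I-\mu K$ with $K$ a zero-one matrix. Its inverse is $\sum_{j\ge0}\mu^jK^j$, so every least-squares coefficient is at least $\gamma$. The correlations are then at least $\gamma$ on the rest of $\mathcal A$, and at most $\gamma(1+\zeta-\mu)<\gamma$ on $\mathcal B$. So OMP returns $\mathcal A$. The first two terms of the series give
$$E_y(\mathcal W)\ge\gamma^2\big(k+2\mu|\mathcal A_1||\mathcal A_2|\big)\ge\gamma^2\big(k+\tfrac49k^2\mu\big).$$

With one column $g\in\mathcal G$, OMP starts at $g$. While only columns of $\mathcal B+g$ are selected, the correlations of the other spikes do not change. Those on $\mathcal A_1$ are at most $\gamma(1+2\zeta-\mu)<\gamma(1+\zeta)$. So OMP returns the orthonormal set $\mathcal B+g$, with score at most $k\gamma'^2$. For small $\zeta$, (T2) holds with $\delta=k^2\mu\gamma^2/3$.

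*The bounds.* Take $x_g=\phi_g$. Since $|\mathcal G|\tau_k\le1/2$, (3) gives (T3) with $\eta=1/2$. Apply Proposition 2 with $u\in[\delta/3,\delta/2]$. Then $M\ge|\mathcal G|u\ge k^2\gamma^2/72$, and (9) yields $F(\mathcal D_n)=O(1/k+k\mu)$.

The dictionary $\mathcal G$ represents every $x_g$ exactly. Therefore
$$1-F(\mathcal G)\le\frac{1+2k\omega}{M}=O\Big(\frac1{k^2\mu}+k\mu\Big).$$
Since $1/k\le1/(k^2\mu)$, both claims follow. ∎

For comparison, (5) and the greedy bound of [6] show that SDS$_{MA}$ achieves ratio $(1-1/e)(1-O(k/\sqrt d))$ on these candidates, as also follows from [3].

## VII. Dictionary selection with other coders

Exact evaluation removes the dependence on $n$. If $E=F$, then (5) still holds and the score is monotone. Proposition 1 then holds without the term in $Q$. Applying (7) with $U=(1-4k\theta)\mathrm{OPT}$ gives a ratio of at least $(1-1/e)(1-5k^2\mu)$. At $\mu=1/(100k^2)$, for example, this exceeds $0.6$ for every $n$.

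One might expect a sufficiently accurate efficient coder to behave similarly. The next theorem rules this out.

*Theorem 6:* Assume P $\ne$ NP. Fix a coder that runs in polynomial time on rational inputs, a number $\epsilon>0$, and an integer polynomial $q$ with $q(k)\ge8k$ for all $k\ge1$. Then there are infinitely many $k$ with the following property. For $\mu=1/q(k)$ and every $n\ge k$, greedy selection with this coder has an instance of coherence at most $\mu$ on which
$$\frac{F(\mathcal D_n)}{\mathrm{OPT}}\le\frac{5k^{\epsilon}(1+24k^2\mu)}{n\mu}.$$

*Proof:* We find an input on which the coder errs, locate one column that lowers its score, and then replicate that column.

*An input on which the coder errs.* Deciding whether a graph on $2h$ vertices has a clique of size $h$ is NP-complete, by padding the clique problem [9]. We encode the graph in a Gram matrix, a device used for instance in [10].

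Fix an integer $a\ge1$ with $4/(a+1)\le\epsilon$. Put $L=h^a$ and $k=hL$, so that $h^4\le k^\epsilon$. Replace each vertex by $L$ copies. Join two distinct copies if their originals are equal or adjacent. Let $K$ be the resulting adjacency matrix, of order $2k$.

Take $2k$ columns with Gram matrix $I-\mu K$, and a unit signal $y$ having inner product $\mu$ with each of them. These vectors exist because their joint Gram matrix is diagonally dominant. That matrix is rational and of polynomial size. If a set $\mathcal S$ of $k$ columns has $\ell$ nonadjacent pairs, then
$$R_y(\mathcal S)=\mu^2\sum_{j\ge0}\mu^j\,\mathbf 1^TK_{\mathcal S}^j\mathbf 1\le\frac{k\mu^2}{1-\kappa}-2\ell\mu^3,\tag{11}$$
with equality when $\ell=0$. To see this, compare the series term by term with that of a clique, and keep the deficit at $j=1$.

Call an original vertex *heavy* if $\mathcal S$ contains at least $L/(2h)$ of its copies. The other vertices supply fewer than $L$ copies in total, so at least $h$ vertices are heavy. If $\ell<(L/(2h))^2=k^2/(4h^4)$, the heavy vertices form a clique.

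Suppose the coder returned such a support for all but finitely many graphs that have an $h$-clique. Then the clique problem would be in P. So, for infinitely many $h$, some graph has an $h$-clique while the returned support has $\ell\ge k^2/(4h^4)$. Fix one such graph.

*A harmful column.* Start with the $k$ copies of the clique vertices. The coder must return all of them, and it scores $k\mu^2/(1-\kappa)$. Add the other $k$ columns one at a time. By (11), the score falls by at least $k^2\mu^3/(2h^4)$ in total. Hence some step, from a set $\mathcal W$ with $|\mathcal W|<2k$ to $\mathcal W+v$, lowers it by at least
$$\delta=\frac{k\mu^3}{2h^4}.$$

*Replication.* Let $\pi$ be the projection of $\phi_v$ onto the span of $y$ and $\Phi_{\mathcal W}$. We may treat $y$ as one more column in (3), which gives $\|\pi\|^2\le\tau_{2k}\le\mu$.

Keep only $y$ and the columns of $\mathcal W$. For an index set $\mathcal G$ of size $n$, take orthonormal vectors $x_g$ in new coordinates and define
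$$\phi_g=\pi+\sqrt{1-\|\pi\|^2}\;x_g .$$
Place these columns where $v$ stood in the index order. Their mutual inner products equal $\|\pi\|^2$, so the coherence is still at most $\mu$. Add a set $\mathcal Z$ of $n$ orthonormal columns in further new coordinates.

For the signal $y$, the coder receives the same Gram matrix on $\mathcal W+g$ as on $\mathcal W+v$. Together with (P2), this gives (T2). Condition (T1) holds with $\gamma=\mu$, and (T3) holds with $\eta=0$.

Apply Proposition 2 with $u=\delta/2$. It gives $M\,F(\mathcal D_n)\le k\mu^2(1+24k\kappa)$. The dictionary $\mathcal G$ gives $M\cdot\mathrm{OPT}\ge n\delta(1-\mu)/2$. Dividing the two bounds, and using $h^4\le k^\epsilon$, proves the theorem. ∎

In these instances, $F(\mathcal D_n)\to0$ and $\mathrm{OPT}\ge1-\mu-o(1)$ as $n\to\infty$. For the same values of $k$ and $\mu$, and $nk\mu\ge1$, Corollary 1 shows that the coder improves the worst-case ratio of SDS$_{OMP}$ by a factor of at most $O(k^{1+\epsilon})$.

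## VIII. Conclusions

For $2\le k\le n$ and $k\mu\le1/8$, we determined the worst-case ratio of SDS$_{OMP}$ up to constant factors. We determined it asymptotically when $k^2\mu$ and $k/n$ are small. The dependence on the dictionary size is real, and it comes from the non-monotonicity of the coder. For a union of a few orthonormal bases, the additive loss is $O(k^2\mu)$ for every dictionary size. Spikes and Walsh functions show that the algorithm can fail once this quantity is large.

Two questions remain. We know the ratio only up to constants when $k^2\mu$ or $k/n$ is bounded away from zero. We also do not know whether some efficient coder gains the factor of about $k$ that Theorem 6 allows.
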